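# Robust Structured Estimation with a Linear Minimization Oracle: The Computational Price of Adaptive Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Gradient methods access a constraint set only through a Linear Minimization Oracle (LMO). The known ways to make them robust to outliers either enumerate all $N$ atoms or use a number of samples that grows with the ambient dimension $d$. We show that whether this can be avoided depends on whether the adversary sees the clean data.

Against oblivious corruption, including Huber's model, we give an LMO-based algorithm for Gaussian mean estimation and regression over **every** compact convex set. Up to logarithms, regression with noise level at most the target accuracy needs $w^2+\epsilon^2d$ samples, where $w$ is the local Gaussian width and $\epsilon$ is the outlier fraction.

We then prove unconditional oracle lower bounds. For mean estimation with a small constant $\epsilon$ and signal-to-noise ratio $\lambda$, they determine the worst-case sample complexity up to logarithms, in the regime $\log N\gg\lambda$. With unlimited computation it is $(\log N)/\lambda$ against both adversaries. With polynomially many LMO calls it is $(\log N)/\lambda+d/\lambda^2$ against the oblivious adversary and $d/\lambda$ against the adaptive one. Adaptivity can thus cost nothing statistically and still raise the efficient sample complexity from $O(\log^2d)$ to $\Omega(\sqrt d)$. For ordinary sparse mean estimation, with no oracle, we prove a nearly quadratic separation in the low-degree model.

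## 1 Introduction

We study the structured estimation problem

$$
\beta^*=\arg\min_{\beta}\ \mathbb E\,f_\beta(\text{sample})\qquad\text{s.t.}\qquad \beta\in\mathcal M=\operatorname{conv}(\mathcal A)\subset\mathbb R^d \tag{1}
$$

when an $\epsilon$ fraction of the samples is corrupted. Conditional Gradient (CG) methods suit (1) when linear optimization over the atoms $\mathcal A$ is easy. In the main applications (paths, matchings, rank-one matrices) there are exponentially or infinitely many atoms.

Zhuo, Liu and Caramanis [ZLC20] proposed two robust versions of CG. The first estimates the whole gradient robustly, so its sample size is governed by $d$. The second estimates the inner product of the gradient with each atom. Its sample size is governed by $\log|\mathcal A|$, but it visits every atom and so loses the benefit of the LMO. This raises a basic question:

> How many samples does robust estimation need when the structure is accessible only through polynomially many LMO calls?

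For unstructured Gaussian mean estimation, oblivious and adaptive adversaries lead to the same sample complexity, and the two are often treated as interchangeable. For this question they give very different answers.

**Contributions.** Our results are the following.

- **An algorithm for every convex structure** (Theorem 1). Under oblivious corruption, plain CG combined with structure-free filters attains the clean-data sample size plus an additive term proportional to $\epsilon^2d$. Covariates and responses may both be corrupted. The atoms are never enumerated.
- **Matching oracle lower bounds** (Theorem 3, Corollary 4). Consider estimating the mean of $N(\beta^*,\sigma^2I)$ to accuracy $\tau$, with $\lambda=\tau^2/\sigma^2\ge1$, a small constant $\epsilon$, and $N$ atoms of norm $O(\tau)$. For $\lambda\ll\log N\le d$, the worst-case sample complexity is, up to logarithms:

| | oblivious adversary | adaptive adversary |
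|---|---|---|
| unlimited computation | $(\log N)/\lambda$ | $(\log N)/\lambda$ |
| $\mathrm{poly}(d)$ LMO calls | $(\log N)/\lambda+d/\lambda^2$ | $d/\lambda$ |

- **The dichotomy of [ZLC20] is unavoidable against an adaptive adversary.** The last entry of the table is the sample complexity with no structure at all. Likewise, noiseless regression with a single-atom signal needs $\Omega(\epsilon d)$ measurements or $N^{\tilde\Omega(\epsilon^2)}$ calls.
- **A separation without an oracle** (Theorem 5). For $k$-sparse means with $k>\sqrt d$, low-degree algorithms can need nearly the square of the oblivious sample size when the adversary is adaptive.

**Related work.** Robust gradient methods [PSBR20, DKK+19] handle general constraints with $\Omega(d)$ samples. Under sparsity, $\tilde O(k^2)$ samples suffice in polynomial time [BDLS17], and there is evidence that they are needed when $k\le\sqrt d$ [DKS17, BB20]. Those lower bounds use independent samples, so they cannot detect an effect of adaptivity. Neykov [Ney25] gives efficient robust estimators over certain type-2 bodies, a class that excludes $\ell_1$ balls.

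The closest work is by Canonne, Hopkins, Li, Liu and Narayanan [CHLLN23]. For mean *testing* they find a statistical separation between the two adversaries, and give evidence that it disappears for efficient algorithms. We find the reverse for structured *estimation*. Our spectral and row-sum filters are adapted from their tester. They also observed that oblivious outliers are almost orthogonal to the noise in the sum of the inliers. We use these tools to control a gradient along its own unknown direction, which is the direction singled out by the Robust Atom Selection Condition of [ZLC20].

Blanc and Valiant [BV24], following [BLMT22], show that the two adversaries are equivalent up to a factor polynomial in the sample size and the bit length of a sample. Our separation shows that oracle-efficient algorithms must pay a power of $d$ even for a Gaussian problem in which the statistical rates agree. The known computational gap between additive and subtractive corruption [DKS17, DKK+18] is logarithmic in $1/\epsilon$ and has a different source.

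Hiding one extreme point from an oracle is a classical device [BGK+01]. Our adaptive adversaries are in the spirit of quiet planting [BKW20]. The proof of Theorem 5 applies moment matching [DKS17] to the columns of the data matrix instead of its rows, which resembles the planted sparse vector problem [MW21].

## 2 Preliminary

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. The set $\mathcal M$ is compact and convex, has diameter at most $D$, and contains $\beta^*$. The target accuracy is $\tau<D$. The *local Gaussian width* is

$$
w=\mathbb E\sup_{u\in\mathcal U}|\langle z,u\rangle|,\qquad
\mathcal U=\Big\{\frac{\beta-\beta^*}{\max(\|\beta-\beta^*\|,\tau)}:\beta\in\mathcal M\Big\},\qquad z\sim N(0,I).
$$

It is at most twice the Gaussian width of the tangent cone at $\beta^*$ intersected with the unit ball. With $N$ atoms it is also at most $(D/\tau)\sqrt{2\log 2N}$.

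### 2.2 Conditional Gradient Method

An LMO maps $y$ to a minimizer of $\langle y,a\rangle$ over $a\in\mathcal A$. With $j\ge1$ calls, CG minimizes $\|\beta-x\|^2$ over $\mathcal M$ to additive error $4D^2/(j+2)$ [Jag13]. In our oracle lower bounds, only samples and LMO calls are counted.

### 2.3 Statistical Models and Corruption Models

**Model 1 (mean estimation).** A sample is $x\sim N(\beta^*,\sigma^2I)$, and $f_\beta=\frac12\|x-\beta\|^2$.

**Model 2 (linear regression).** A sample is a batch of $m$ independent pairs $(x,y)$ with $x\sim N(0,I)$ and $y=\langle x,\beta^*\rangle+N(0,\sigma^2)$. The loss is $f_\beta=\frac1{2m}\sum(y-\langle x,\beta\rangle)^2$. Ordinary regression is the case $m=1$. For $m>1$ a sample represents the data of one worker, which is corrupted as a whole.

**Definition 1 (oblivious corruption).** One of the following holds.

- (a) The samples are i.i.d. from a law within total variation distance $\epsilon$ of the clean law. This includes Huber's model.
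- (b) The adversary fixes at most an $\epsilon$ fraction of the positions, and their contents, before the clean samples are drawn.

**Definition 2 (adaptive corruption).** The adversary sees the clean samples and then replaces at most an $\epsilon$ fraction of them.

Both adversaries know $\beta^*$, $\mathcal M$ and the algorithm.

### 2.4 Gaussian Facts

Let $z$ be a standard Gaussian vector and $Z$ an $n\times d$ standard Gaussian matrix. We use four standard facts [Ver18, LM00].

- **(F1)** A 1-Lipschitz function of $z$ exceeds its mean by $\sqrt{2x}$ with probability at most $e^{-x}$.
- **(F2)** If $\mathcal V$ lies in the unit ball, then $\mathbb E\sup_{u\in\mathcal V}\|Zu\|\le\sqrt n+\mathbb E\sup_{u\in\mathcal V}|\langle z,u\rangle|$.
- **(F3)** With probability at least $1-2e^{-x^2/2}$, all singular values of $Z$ lie within $\sqrt n+x$ of $\sqrt d$.
- **(F4)** If $\|\Gamma\|\le1$, then $\|\Gamma z\|^2$ is within $2\sqrt{dx}+2x$ of its mean with probability at least $1-2e^{-x}$.

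## 3 Algorithm Design

At a point $\beta$, the negative population gradient in both models is $\Delta=\beta^*-\beta$. With $n\ll d$ samples we cannot estimate $\Delta$ in all directions. It is enough to be accurate in two.

The first is the direction $p$ that CG proposes. Once $p$ is known, a one-dimensional variance test can check it.

The second is $\Delta$ itself, which is unknown. However, the honest gradients add up to about $n\Delta$ plus noise. The inner product of one sample's gradient with the sum of the others therefore measures its component along $\Delta$. An oblivious adversary cannot bias this measurement, because it does not know the noise.

**Algorithm 1 (one stage of Filtered CG).**

*Input:* a point $\beta\in\mathcal M$, a radius $R$, and $n$ samples.

*Initialize:* $\eta=1/400$, $b=\lceil3\epsilon n\rceil$, $\Lambda=\eta^2n^2R^2/b$ and $S=[n]$. Let $g_i$ be the negative gradient of sample $i$ at $\beta$. Let $H_S$ be the matrix $(\langle g_i,g_j\rangle)_{i,j\in S}$ with its diagonal set to zero.

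1. Delete from $S$ the $b$ indices with the largest $\|g_i\|$.
2. While $\|H_S\|>2\Lambda$, take a unit eigenvector $a$ whose eigenvalue has the largest absolute value, and delete one index $i$, chosen with probability $a_i^2$.
3. Delete the $3b$ indices with the smallest row sums in $H_S$.
4. Set $\bar g=\frac1n\sum_{i\in S}g_i$. Use CG to find $p\in\mathcal M-\beta$ that minimizes $\|p-\bar g\|^2$ to additive error $\eta R^2$.
   - If $\sum_{i\in S}\langle g_i,p\rangle^2\le2\Lambda(R+\|p\|)^2$, return $\beta+p$.
   - Otherwise delete one index, chosen with probability proportional to $\langle g_i,p\rangle^2$, and repeat Step 4.

If Step 2 or Step 4 reaches $20b$ deletions, the stage is *abandoned* and returns $\beta$.

*Filtered CG* starts from any atom and runs $T=\lceil\log_2(D/\tau)\rceil$ stages, with $R=D,D/2,\dots$. It splits $nT$ samples at random into $T$ groups and uses one group per stage. Every stage has $R\ge\tau$. In total it makes $O(bD^2/\tau^2)$ LMO calls, and its other work is polynomial in the input size and $D/\tau$. A linearly convergent CG variant may be used in Step 4 when one is available.

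## 4 Theoretical Analysis

We first state the condition under which a stage makes progress. We then give the guarantees, the oracle lower bounds, and the result for sparse vectors. The remaining proofs are in the appendices.

### 4.1 Two-Direction Condition

**Definition 3.** The pair $(\bar g,p)$ satisfies the *Two-Direction Condition* (TDC) if

$$
\langle\bar g-\Delta,p\rangle\le10\eta R(R+\|p\|)\qquad\text{and}\qquad\langle\bar g-\Delta,\Delta\rangle\ge-19\eta R^2 .
$$

**Lemma 1 (stability).** If $\|\Delta\|\le R$ and the final pair of Step 4 satisfies TDC, then $\|\beta+p-\beta^*\|\le R/2$.

*Proof.* Scale so that $R=1$, and let $e=\|p-\Delta\|$. Since $\Delta\in\mathcal M-\beta$, we have $\|p\|^2-2\langle\bar g,p\rangle\le\|\Delta\|^2-2\langle\bar g,\Delta\rangle+\eta$. Hence

$$
e^2\le 2\langle\bar g-\Delta,p\rangle-2\langle\bar g-\Delta,\Delta\rangle+\eta\le20\eta(2+e)+39\eta .
$$

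With $\eta=1/400$ this forces $e\le1/2$. ∎

### 4.2 Guarantees for Filtered CG

Let $L=\log(CnT/\delta)$, and assume $L\le\min(\epsilon n,d)$. Define

$$
\text{Model 1: } K=1,\ \ \nu=\frac{\sigma^2}{\tau^2};\qquad\qquad\text{Model 2: } K=2+\frac{3L}m,\ \ \nu=\frac{1+\sigma^2/\tau^2}{m}.
$$

**Theorem 1 (oblivious corruption).** In either model, suppose that $\epsilon(K^2+K\nu)\le c$ and

$$
n\ \ge\ C\big(K\nu\,(w^2+L)+K^2\nu^2\epsilon^2d\,L\big).
$$

Given $nT$ obliviously corrupted samples, Filtered CG returns $\hat\beta$ with $\|\hat\beta-\beta^*\|\le\tau$, with probability at least $1-\delta$.

**Theorem 2 (adaptive corruption).** In Model 1, suppose that $\epsilon(1+\nu)\le c$ and that $n$ samples are adaptively corrupted.

**A.** If $n\ge C\nu(w^2+L+\epsilon d)$, then Filtered CG, run with the same $n$ samples in every stage, has error at most $\tau$ with probability at least $1-\delta$.

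**B.** If $\mathcal M$ is known and computation is unlimited, then $n\ge C\nu(w^2+L)$ suffices.

### 4.3 Oracle Lower Bounds

Write $\lambda=\tau^2/\sigma^2$.

**Theorem 3.** Let $d\ge C$, $\epsilon\le1/2$, and let $1\le\ell\le d$ be an integer. There is a family of instances, each with at most $d5^\ell+1$ atoms of norm at most $5\tau$ and with $\beta^*$ equal to an atom, for which the following holds. Suppose a randomized algorithm uses $n$ samples and $Q$ LMO calls, and has error at most $\tau$ with probability at least $1/2$ on every instance.

**A.** (Model 1, adaptive, $\lambda\ge1$.) Either $n\ge c\epsilon d/\lambda$ or $Q+1\ge c\exp\big(c\epsilon^2\ell/(\lambda+\log n)\big)$.

**B.** (Model 2, adaptive, any $\sigma\ge0$.) Either $nm\ge c\epsilon d$ or $Q+1\ge c\exp\big(c\epsilon^2\ell/(m+\log n)\big)$.

**C.** (Model 1, oblivious, $\lambda\ge1$, $\epsilon n\ge1$.) Either $n\ge c\epsilon^4d/\lambda^2$ or $Q+1\ge c\exp(c\epsilon^2\ell/\lambda)$.

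The adversary in A and B corrupts randomly chosen positions. Its only extra power is that it sees the clean data.

**Corollary 4 (sample complexity).** Fix $0<\epsilon\le c$. Let $\lambda\ge1$ and $(\lambda+\log d)\log^2d\le\log N\le d$. In Model 1, the worst-case sample complexity over sets of at most $N$ atoms of norm at most $5\tau$ is given by the table in Section 1, up to logarithmic factors.

### 4.4 Separation for Sparse Means

We now remove the oracle and use the low-degree criterion [KWB19]. If $\mathbb E_{\mathbb P}f\le\sqrt{2\,\mathbb E_{\mathbb Q}f^2}$ for all polynomials $f$ of degree at most $q$, then no such polynomial strongly separates $\mathbb P$ from $\mathbb Q$. For $q\gg\log d$ this is standard evidence, though not a proof, that no polynomial-time test distinguishes the two laws.

**Theorem 5.** Fix an integer $h\ge1$. In Model 1 let $\sigma=1$, $\tau\ge C$, $\epsilon\le1/4$ and $\sqrt d\le k\le d/2$, and let $\epsilon n$ and $q$ be positive integers. For a constant $c_h>0$, suppose that

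$$
\frac{Ck\log d}{\tau^2}\ \le\ n\ \le\ c_h\min\Big\{\frac{\epsilon k}{\tau^2}\Big(\frac dk\Big)^{\frac1{h-1}},\ \ \frac{\epsilon^2k^2}{\tau^4\,q\log n}\Big(\frac d{k^2}\Big)^{\frac1h}\Big\}, \tag{2}
$$

where the first term of the minimum is omitted if $h=1$. Then there are laws $\mathbb P$ and $\mathbb Q$ on $\mathbb R^{n\times d}$ with the following properties as $d\to\infty$.

1. $\mathbb P$ is the law of an adaptively corrupted sample. Its random mean is $2k$-sparse and has norm at most $5\tau$, with probability $1-o(1)$. For $h=1$ the corruption is oblivious.
2. Any estimator with error at most $\tau$ with probability $1-o(1)$ yields, in polynomial extra time, a test between $\mathbb P$ and $\mathbb Q$ with error $o(1)$.
3. $\mathbb E_{\mathbb P}f\le\sqrt{2\,\mathbb E_{\mathbb Q}f^2}$ for every polynomial $f$ of degree at most $q$.

The case $h=1$ is in line with [BB20, CHLLN23]. It matches the term $\epsilon^2d/\tau^4$ of Theorem 1, including the power of $\epsilon$. The cases $h\ge2$ give the separation.

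## 5 Illustrative Examples

**An exponential gap.** Take a small constant $\epsilon$, $\lambda=\sqrt d$ and $\ell\approx\sqrt d\log^2d$ in Theorem 3. Against an oblivious adversary, $O(\log^2d)$ samples and $O(\log^2d)$ calls suffice. Against an adaptive adversary, $O(\log^2d)$ samples still suffice with unlimited computation. With $\mathrm{poly}(d)$ calls, $\Omega(\sqrt d)$ samples are necessary.

**Byzantine workers.** Use the same atoms in Model 2, with $\sigma\le\tau$ and $m\approx\sqrt d$. If the faulty workers cannot read the honest workers' data, $\tilde O(\sqrt d)$ measurements suffice in total. If they can, every algorithm with $\mathrm{poly}(d)$ calls needs $\Omega(d)$.

**Matrix sensing.** Let $\beta^*$ be a $p\times p$ matrix of rank $r$, and let $\mathcal M$ be the nuclear norm ball with $\beta^*$ on its boundary. Then $w^2=O(rp)$ [CRPW12]. For $\sigma=0$, $m=1$ and $1/p\le\epsilon\le c/L^2$, Theorem 1 needs $\tilde O(rp+\epsilon^2p^2)$ measurements. An outlier fraction of order $\sqrt{r/p}$ is therefore tolerated at the optimal sample size, up to logarithms.

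**Sparse means.** Let $\mathcal M$ be the convex hull of the $2k$-sparse vectors of norm at most $5\tau$. Its LMO is a sorting step, and $w^2=O(k\log d)$.

- Take constant $\tau$, $k=d^{2/3}$ and $\epsilon=d^{-1/6}$. The oblivious problem is solved with $\tilde O(d^{2/3})$ samples. For the adaptive problem, Theorem 2A and Theorem 5 with $h=2$ both give $d^{5/6}$, up to logarithms.
- Take constant $\epsilon$, $\tau=d^{1/4}$, $n_0=d^{1/(2h)}$ and $k=n_0\sqrt d$. The oblivious problem is solved with $\tilde O(n_0)$ samples. The adaptive low-degree lower bound is $\tilde\Omega(n_0^{2-2/h})$.

**Scope.** All results assume Gaussian data with known isotropic covariance and $\beta^*\in\mathcal M$. Theorem 3C matches Theorem 1 only for constant $\epsilon$. We do not prove an upper bound matching Theorem 3B.

## A Appendix: Guarantees for Filtered CG

Fix a stage and scale so that $R=1$. Then $\|\Delta\|\le1$, $\tau\le1$ and $b\Lambda=\eta^2n^2$. Also $L\le b\le4\epsilon n$.

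Let $g_1^\circ,\dots,g_n^\circ$ be the negative gradients before corruption. Let $H^\circ$ be their Gram matrix with zero diagonal, and let $W=\max_i\|g_i^\circ\|^2$. Let $B$ be the set of corrupted positions, and assume $|B|\le b$. We use four regularity conditions.

- **(R1)** For all $p\in\mathcal M-\beta$,
$$\Big|\sum_i\langle g_i^\circ-\Delta,p\rangle\Big|\le\eta n(1+\|p\|)\qquad\text{and}\qquad\sum_i\langle g_i^\circ,p\rangle^2\le\Lambda(1+\|p\|)^2.$$
- **(R2)** $\|H^\circ\|\le\Lambda$.
- **(R3)** All but at most $b$ row sums of $H^\circ$ are at least $-\Lambda$.
- **(R4)** For each $J\subset[n]$ with $|J|\le22b$, there is $A_J\ge n/2$ such that
$$\Big\langle s,\sum_{i\notin J}g_i^\circ-A_J\Delta\Big\rangle\le b\Lambda$$
for all $s\in\operatorname{span}\{g_j:j\in B\}$ with $\|s\|^2\le b(W+2\Lambda)$.

Of these, only (R4) involves the outliers.

### A.1 Regularity implies TDC

**Lemma A.1.** Under (R1) and (R2), the stage is abandoned with probability at most $2e^{-b}$.

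*Proof.* Consider a deletion in Step 2. Let $\mu$ be the eigenvalue, and split $a=a_I+a_B$ into its clean and corrupted coordinates. Then

$$
\mu(\|a_I\|^2-\|a_B\|^2)=(a_I-a_B)^\top H_Sa=a_I^\top H_Sa_I-a_B^\top H_Sa_B .
$$

By (R2) and $|\mu|=\|H_S\|>2\Lambda$, the right side is at most $|\mu|(\frac12\|a_I\|^2+\|a_B\|^2)$ in absolute value. Hence $\|a_I\|^2\le4\|a_B\|^2$, and the deleted index lies in $B$ with probability at least $1/5$.

In Step 4 this probability is at least $1/2$, by (R1). At most $b$ deletions can lie in $B$. So each loop reaches $20b$ deletions with probability at most $\Pr[\mathrm{Bin}(20b,1/5)\le b]\le e^{-b}$. ∎

From now on assume the stage is not abandoned. Let $S$ be the final set, and put $s=\sum_{j\in S\cap B}g_j$.

**Lemma A.2.** If (R2)–(R4) hold, or if $W\le\Lambda$, then $\langle s,\Delta\rangle\ge-3\eta n$.

*Proof.* Let $S_2$ be the set after Step 2, and let $H=H_{S_2}$. Step 1 ensures $\|g_i\|^2\le W$ on $S_2$, and Step 2 ensures $\|H\|\le2\Lambda$. Therefore $\|s\|^2\le b(W+2\Lambda)$. If $W\le\Lambda$, this gives $\|s\|\le\sqrt3\,\eta n$, which proves the claim.

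Now assume (R2)–(R4). Let $J$ be the complement of $S_2\setminus B$ in $[n]$, so $|J|\le22b$. For $i\notin J$,

$$
(H\mathbf 1)_i=(H^\circ\mathbf 1)_i-(H^\circ\mathbf 1_J)_i+(H\mathbf 1_{S_2\cap B})_i .
$$

As a vector in $i$, the last two terms have norm at most $(\sqrt{22}+2)\Lambda\sqrt b<7\Lambda\sqrt b$. They are therefore below $-7\Lambda$ for at most $b$ indices. Counting also $B$ and the exceptions in (R3), at most $3b$ row sums of $H$ are below $-8\Lambda$. Step 3 deletes all of them.

Summing the rows in $S\cap B$ gives

$$
-8b\Lambda\ \le\ \Big\langle s,\sum_{i\notin J}g_i^\circ\Big\rangle+\mathbf 1_{S\cap B}^\top H\mathbf 1_{S_2\cap B}\ \le\ A_J\langle s,\Delta\rangle+b\Lambda+2b\Lambda .
$$

So $\langle s,\Delta\rangle\ge-22b\Lambda/n=-22\eta^2n\ge-3\eta n$. ∎

**Lemma A.3.** If (R1) holds and $\langle s,\Delta\rangle\ge-3\eta n$, then TDC holds.

*Proof.* Let $J'$ be the complement of $S\setminus B$, so $|J'|\le45b$. We have

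$$
n(\bar g-\Delta)=\sum_i(g_i^\circ-\Delta)-\sum_{i\in J'}g_i^\circ+s .
$$

Take any $p'\in\mathcal M-\beta$. By (R1) and Cauchy–Schwarz, the inner product of $p'$ with the first two terms is at most $(1+\sqrt{45})\eta n(1+\|p'\|)$ in absolute value.

For $p'=p$, the test in Step 4 gives $|\langle s,p\rangle|\le\sqrt2\,\eta n(1+\|p\|)$, and $1+\sqrt{45}+\sqrt2<10$. For $p'=\Delta$, we use $2(1+\sqrt{45})+3<19$. ∎

### A.2 Proof of Theorem 1

Condition on the split and on the earlier stages. Then $\beta$ is fixed and the clean samples of this stage are i.i.d. Below, "w.h.p." means with failure probability $O(ne^{-L})$.

**The outliers.** We claim that w.h.p. $|B|\le b$, and the corrupted gradients lie in a subspace $V$ of dimension at most $b$ that is independent of the clean samples.

In case (b) of Definition 1, take their span. In case (a), use the maximal coupling, in which each replaced sample is an independent draw from a fixed law. Draw $b$ such replacements in advance, use them in order, and let $V$ be the span of their gradients. In both cases a Chernoff bound for the binomial or hypergeometric law gives $\Pr[|B|>b]\le e^{-\epsilon n}$. In case (b) this probability is over the split.

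**The clean gradients.** In both models,

$$
g_i^\circ=\alpha_i\Delta+e_i,\qquad e_i=\varsigma\sqrt{\alpha_i}\,\Gamma z_i .
$$

Here the $z_i$ are standard Gaussian and independent of the $\alpha_i$, the matrix $\Gamma$ is symmetric with $\|\Gamma\|\le1$, and $\varsigma^2\le\nu$.

In Model 1, take $\alpha_i=1$, $\varsigma=\sigma$ and $\Gamma=I$. In Model 2, the residual $u=y-\langle x,\beta\rangle$ has variance $\omega^2=\|\Delta\|^2+\sigma^2$, and

$$x\mid u\sim N\big(u\Delta/\omega^2,\ I-\Delta\Delta^\top/\omega^2\big).$$

This gives the representation with $\alpha_i\sim\chi_m^2/m$, $\varsigma^2=\omega^2/m$ and $\Gamma^2=I-\Delta\Delta^\top/\omega^2$. If $\omega=0$, the representation is trivial.

By (F4), w.h.p. $\max_i\alpha_i\le K$ and $|\sum_i(\alpha_i-1)|\le\eta n/2$. Condition on such $\alpha_i$, and put $\kappa^2=K\nu$. Since $\Lambda\ge\eta^2n/(4\epsilon)$, the hypotheses imply

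$$
K^2n+\kappa^2n+\kappa^2\sqrt{ndL}\le c'\Lambda,\qquad\kappa^2(w^2+L)\le c'n, \tag{3}
$$

where $c'$ can be made as small as we like by the choice of $c$ and $C$. Let $Z$ and $E$ be the matrices with rows $z_i$ and $e_i$.

**(R1).** A contraction does not increase Gaussian width. So (F1) and (F2) give, w.h.p.,

$$
\sup_{u\in\mathcal U}\Big|\sum_i\langle e_i,u\rangle\Big|\le\kappa\sqrt n\,(w+\sqrt{2L}),\qquad\sup_{u\in\mathcal U}\|Eu\|\le\kappa(\sqrt n+w+\sqrt{2L}). \tag{4}
$$

Every $p=\beta'-\beta$ equals $(\beta'-\beta^*)-(\beta-\beta^*)$. It therefore lies in $2(1+\|p\|)\operatorname{conv}(\pm\mathcal U)$. The terms $\alpha_i\Delta$ contribute at most $\eta n\|p\|/2$ to the first sum in (R1), and at most $K\sqrt n\|p\|$ to the square root of the second. Now (3) and (4) give (R1).

**(R2).** The Gram matrix of the $g_i^\circ$ is

$$
\|\Delta\|^2\alpha\alpha^\top+\alpha(E\Delta)^\top+(E\Delta)\alpha^\top+EE^\top .
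$$

W.h.p. $\|E\Delta\|^2\le6\kappa^2n$. By (F4) and a $1/4$-net of the sphere in $\mathbb R^n$, w.h.p.

$$\|Z\Gamma^2Z^\top-(\operatorname{tr}\Gamma^2)I\|=O(\sqrt{nd}+n).$$

Hence $EE^\top$ is within $O(\kappa^2(\sqrt{nd}+n))$ of a diagonal matrix. Zeroing the diagonal at most doubles the operator norm. So $\|H^\circ\|=O(K^2n+\kappa^2n+\kappa^2\sqrt{nd})$, which is at most $\Lambda$ by (3).

**(R3).** Put $A_i=\sum_{l\ne i}\alpha_l\in[0,2n]$ and $f_i=\sum_{l\ne i}e_l$. Then

$$
(H^\circ\mathbf 1)_i=\alpha_iA_i\|\Delta\|^2+\alpha_i\langle\Delta,f_i\rangle+A_i\langle e_i,\Delta\rangle+\langle e_i,f_i\rangle .
$$

The first term is nonnegative. The other three are bounded in absolute value as follows, w.h.p.

- The second is at most $K\kappa\sqrt{2nL}$ for all $i$.
- The third is at most $2n\kappa\sqrt{6n/b}=O(\kappa\sqrt\epsilon)\,\Lambda$ for all but $b$ indices, because $\|E\Delta\|^2\le6\kappa^2n$.
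- The fourth is at most $3\kappa^2\sqrt{2ndL}$ for all $i$, because $\|f_i\|\le3\kappa\sqrt{nd}$ and $e_i$ is independent of $f_i$.

Each of these bounds is at most $\Lambda/3$.

**(R4).** Take $A_J=\sum_{i\notin J}\alpha_i\ge n-\eta n/2-22bK\ge n/2$. Let $\Pi$ be the projection onto $V$. Since $V$ is independent of $Z$ and has dimension at most $b$, w.h.p.

$$
\Big\|\Pi\sum_ie_i\Big\|\le3\kappa\sqrt{nb},\qquad\|E\Pi\|\le4\kappa\sqrt n .
$$

Thus $\|\Pi\sum_{i\notin J}e_i\|\le22\kappa\sqrt{nb}$ for all $|J|\le22b$ simultaneously. The inner product in (R4) is then at most $22b\kappa\sqrt{n(W+2\Lambda)}$. W.h.p. $W\le2K^2+12\kappa^2d$, so by (3) this is at most $b\Lambda$.

By Lemmas A.1–A.3 and Lemma 1, the stage halves the radius w.h.p. A union bound over the $T$ stages completes the proof. ∎

### A.3 Proof of Theorem 2

In Model 1 the noise vectors $x_i-\beta^*$ do not depend on $\beta$. The single event (4) therefore gives (R1) for every $R\ge\tau$ and every $\beta\in\mathcal M$ with $\|\beta-\beta^*\|\le R$.

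**A.** Let $G$ be the matrix with rows $g_i^\circ$. By (F3), simultaneously for all such $\beta$ and after scaling to $R=1$,

$$\|G\|^2=O(n+\nu n+\nu d).$$

This is at most $\Lambda/2$ by the hypotheses. So (R2) holds and $W\le\Lambda$, and Lemmas A.1–A.3 apply in every stage.

**B.** Skip Steps 1–3. Apply the deletion rule of Step 4 as long as *any* $p\in\mathcal M-\beta$ fails the variance test, and then run Step 4. The number of deletions is bounded as in Lemma A.1, using only (R1). At the end $\Delta$ passes the test, so $|\langle s,\Delta\rangle|\le\sqrt{8b\Lambda}\le3\eta n$. Lemma A.3 and Lemma 1 finish the proof. ∎

## B Appendix: Oracle Lower Bounds

### B.1 Hiding an atom

Split the coordinates into $\lceil d/\ell\rceil$ blocks of size at most $\ell$. Let $\mathcal A_0$ be the union of $1/2$-nets of the unit spheres of these blocks. Then $|\mathcal A_0|\le d5^\ell$, and every unit vector $z$ satisfies

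$$
\max_{a\in\mathcal A_0}\langle a,z\rangle\ \ge\ \tfrac78\sqrt{\ell/(2d)}\ \ge\ \vartheta:=\tfrac12\sqrt{\ell/d}.
$$

Put $r=4\tau$. For $\frac34\le\|v\|\le\frac54$, instance $v$ has atoms $r(\mathcal A_0\cup\{v\})$ and $\beta^*=rv$. Its oracle agrees with a fixed oracle for $r\mathcal A_0$ unless $rv$ is strictly better.

**Lemma B.1.** Let $v$ and the observed data be jointly random. Let $\mathcal E$ be an event of probability at least $0.9$ on which $\frac34\le\|v\|\le\frac54$. Suppose that $\Pr[\mathcal E,\ \langle z,v\rangle\ge\vartheta]\le\gamma$ for every unit vector $z$ that is a function of the data. Then an algorithm as in Theorem 3 has $(Q+1)\gamma\ge1/3$.

*Proof.* Fix the algorithm's coins and run it with the oracle for $r\mathcal A_0$. Its negated and normalized queries $z_1,\dots,z_Q$ are functions of the data. So is its normalized output $z_{Q+1}$. (Zero vectors can be ignored.)

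If $\langle z_j,v\rangle<\vartheta$ for all $j\le Q$, the run on instance $v$ is identical to this run. An output within $\tau$ of $rv$ has $\langle z_{Q+1},v\rangle\ge\frac34\sqrt{8/9}>\vartheta$. So the probability of $\mathcal E$ together with success is at most $(Q+1)\gamma$. By assumption it is at least $0.45-0.1$. ∎

### B.2 Proof of Theorem 3A and 3B

Let $v$ be uniform on the unit sphere. In Model 1, scale so that $\sigma=1$. Let $X$ be the matrix whose rows are all the clean vectors $x$, and let $X_i$ be the block of rows of sample $i$. Let $y$ denote the responses, if there are any.

Put $\mu^2=\mathbb E\|X_iv\|^2$. It equals $1+16\lambda$ in Model 1 and $m$ in Model 2. Assume $n\mu^2\le c\epsilon d$. Then $X$ has at most $cd$ rows.

**The adversary.** Put each sample in $B$ independently with probability $\pi=\epsilon/100$. Let $\xi_i=1-\mathbf 1_B(i)/\pi$, so that $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2\le1/\pi$. Let $t$ be the vector with blocks $t_i=\xi_iX_iv$. Define the events

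$$
\mathcal E_0=\Big\{s_{\min}(X)\ge\tfrac12\sqrt d,\ \ \max_i\|X_iv\|^2\le C(\mu^2+\log n)\Big\},
$$

$$
\mathcal E=\mathcal E_0\cap\big\{|B|\le\epsilon n,\ \ \|t\|^2\le100n\mu^2/\pi\big\}.
$$

The restriction of $X$ to $v^\perp$ is standard Gaussian. So (F1), (F3) and Markov's inequality give $\Pr[\mathcal E]\ge0.9$.

Let $X^+=X^\top(XX^\top)^{-1}$. On $\mathcal E$ we have $\|X^+t\|\le1$. Draw a fresh uniform unit vector $\zeta\in\ker X$, and set

$$
v'=X^+t+\sqrt{1-\|X^+t\|^2}\ \zeta\quad\text{on }\mathcal E,\qquad v'=v\quad\text{otherwise.}
$$

Let $O$ be the reflection that exchanges the unit vectors $v$ and $v'$, with $O=I$ if they are equal. The adversary outputs $(XO,y)$.

For $i\notin B$ we have $X_iv'=X_iv$, and hence $X_iO=X_i$. So at most $\epsilon n$ samples change.

**The law of the corrupted instance.** We claim that $(XO,y,v)$ and $(X,y,v')$ have the same law.

Let an orthogonal matrix $U$ act by $(X,y,v)\mapsto(XU^\top,y,Uv)$. The clean law is invariant under this action, and the construction commutes with it. So both triples have invariant laws. The first triple is the image of the second under $O$. If $U$ is an independent Haar matrix, then $UO$ is also Haar and is independent of the second triple. Applying $U$ to the first triple proves the claim.

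We may therefore assume that the algorithm sees the clean data $(X,y)$ while the hidden atom is $v'$. These data are independent of $B$.

**No query finds $v'$.** Let $z=z(X,y)$ be a unit vector, and put $f=(X^+)^\top z$. On $\mathcal E_0$ we have $\|f\|\le2/\sqrt d$, and

$$
\langle z,X^+t\rangle=\sum_i\xi_i\langle f_i,X_iv\rangle,\qquad\sum_i\langle f_i,X_iv\rangle^2\le\frac{4C(\mu^2+\log n)}d .
$$

Given $(X,y,v)$, the $\xi_i$ are independent and centered, and each has range $1/\pi$. By Hoeffding's inequality,

$$
\Pr\big[\mathcal E_0,\ \langle z,X^+t\rangle\ge\vartheta/2\big]\le\exp\Big(-\frac{c\epsilon^2\ell}{\mu^2+\log n}\Big).
$$

Since $\dim\ker X\ge d/2$, we also have $\Pr[|\langle z,\zeta\rangle|\ge\vartheta/2]\le2e^{-c\ell}$. Lemma B.1 completes the proof. ∎

### B.3 Proof of Theorem 3C

Scale so that $\sigma=1$, which gives $r^2=16\lambda$. Assume $n\le c\epsilon^4d/\lambda^2$. Draw $v\sim N(0,I/d)$.

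**The adversary.** Split the samples into $n'\le\epsilon n$ groups, each of size between $\lceil1/\epsilon\rceil$ and $2\lceil1/\epsilon\rceil$. In a group of size $j$, choose one position uniformly. Set $\xi_i=1-j$ at that position and $\xi_i=1$ at the others. The observed rows are $x_i=r\xi_iv+z_i$. This corruption is oblivious.

The blocks of $\xi$ are independent and centered. Each has a deterministic squared norm, which is at most $s:=16/\epsilon^2$. In particular $\|\xi\|^2$ is deterministic.

Given $\xi$, the columns of $X$ are i.i.d. $N(0,I+r^2\xi\xi^\top/d)$. Let $\mathcal L_\xi$ be the density of $X$ given $\xi$ with respect to the standard Gaussian law $\mathbb P_0$. With $d'=d+r^2\|\xi\|^2$,

$$
\mathcal L_\xi(X)\propto\exp\Big(\frac{r^2}{2d'}\,\xi^\top XX^\top\xi\Big),\qquad v\mid X,\xi\ \sim\ N\Big(\frac r{d'}X^\top\xi,\ \frac I{d'}\Big). \tag{5}
$$

**The posterior of $\xi$ is sub-Gaussian.** This step uses the Gaussian decomposition familiar from high-temperature spin systems [BB19].

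The second moment $\mathbb E\|r\xi v^\top\|^2$ is $O(\lambda n/\epsilon)$, and $\mathbb E\|Zv\|^2=n$. With (F3), this shows that with probability at least $0.99$,

$$
\|XX^\top-dI\|=O(\sqrt{nd}+\lambda n/\epsilon)=O(\sqrt{nd}).
$$

On this event $\|X\|\le2\sqrt d$, and the matrix

$$J=\frac{r^2}{d'}(XX^\top-dI)+\frac1{4s}I$$

satisfies $0\preceq J\preceq I/(2s)$. Since $\|\xi\|$ is constant, the posterior of $\xi$ is the prior tilted by $e^{\xi^\top J\xi/2}$.

Let $\psi(u)=\log\mathbb E\,e^{\langle u,\xi\rangle}$ under the prior. A linear tilt keeps the blocks independent, so $\nabla^2\psi\preceq sI$. Now

$$
\Phi(u):=\log\mathbb E\,e^{\xi^\top J\xi/2+\langle u,\xi\rangle}=\log\int e^{\psi(u+J^{1/2}g)-\|g\|^2/2}\,dg+\text{const}.
$$

The function $\psi(u+J^{1/2}g)-\|g\|^2/2-s\|u\|^2$ is jointly concave, because $s\|u+J^{1/2}g\|^2\le2s\|u\|^2+\|g\|^2$. Marginals of log-concave functions are log-concave (Prékopa's theorem), so $\Phi(u)-s\|u\|^2$ is concave. Writing $\bar\xi=\mathbb E[\xi\mid X]=\nabla\Phi(0)$, we obtain

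$$
\mathbb E\big[e^{\langle u,\xi-\bar\xi\rangle}\mid X\big]\le e^{s\|u\|^2}. \tag{6}
$$

**The posterior mean is small.** Let $\xi'$ be an independent copy of $\xi$, and put $Y=\langle\xi,\xi'\rangle$. Since $r^2\|\xi\|^2<d$, a Gaussian integral gives $\mathbb E_0[\mathcal L_\xi\mathcal L_{\xi'}]=(1-r^4Y^2/d^2)^{-d/2}$. Hence

$$
(\mathbb E\|\bar\xi\|)^2=\big(\mathbb E_0\|\mathbb E_\xi\,\xi\mathcal L_\xi\|\big)^2\le\mathbb E\big[Y(1-r^4Y^2/d^2)^{-d/2}\big]=\sum_{j\ge1}\binom{d/2+j-1}{j}\frac{r^{4j}}{d^{2j}}\,\mathbb EY^{2j+1}.
$$

The variable $Y$ is a sum of $n'$ independent centered terms, each bounded by $s$. A monomial in $Y^{2j+1}$ with nonzero mean involves at most $j'=\min(j,n')$ distinct terms. So

$$
|\mathbb EY^{2j+1}|\le s^{2j+1}\binom{n'}{j'}(j')^{2j+1}\le s^{2j+1}\,j\,(en'j')^j .
$$

The binomial coefficient in the series is at most $(e(d/2+j)/j)^j$, and $(d/2+j)j'/j\le d$. The series is therefore at most

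$$s\sum_{j\ge1} j\,(e^2n's^2r^4/d)^j\le10^{-4}s.$$

By Markov's inequality, $\|\bar\xi\|\le\sqrt s$ with probability at least $0.99$.

**Conclusion.** Let $\mathcal E$ be the intersection of the two events above with $\{\frac34\le\|v\|\le\frac54\}$. The first two events depend only on $X$.

By (5), for a unit vector $z=z(X)$, the inner product $\langle z,v\rangle$ equals $\langle f,\xi\rangle$ plus a centered Gaussian of variance at most $1/d$. Here $f=rXz/d'$ has norm at most $2r/\sqrt d$. By (6),

$$\Pr\big[\langle f,\xi\rangle\ge(1+x)\cdot2r\sqrt{s/d}\ \big|\ X\big]\le e^{-x^2/4}\qquad(x\ge0).$$

Thus $\Pr[\mathcal E,\ \langle z,v\rangle\ge\vartheta]\le C\exp(-c\epsilon^2\ell/\lambda)$, and Lemma B.1 applies. ∎

### B.4 Proof of Corollary 4

Here $D=10\tau$, so $T=4$ and $w^2=O(\log N)$. Theorems 1 and 2 give the upper bounds. Theorem 2B also covers oblivious corruption, which is adaptive corruption at rate $3\epsilon$ except with probability $e^{-\epsilon n}$.

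For the lower bounds $d/\lambda$ and $d/\lambda^2$, apply Theorem 3 with $\ell=\lfloor\frac12\log N\rfloor$. The family then has at most $N$ atoms, and the alternative $Q\ge d^{\Omega(\log d)}$ is excluded.

For the lower bound $(\log N)/\lambda$, take $\min(N,e^{cd})$ atoms of norm $4\tau$ with pairwise distances above $2\tau$. The pairwise Kullback–Leibler divergences of $n$ clean samples are at most $32n\lambda$, so Fano's inequality applies. This bound also covers the case $\epsilon n<1$, which Theorem 3C leaves out. ∎

## C Appendix: Proof of Theorem 5

**The construction.** Put $\rho=k/d$ and $a=4\tau/\sqrt k$. The coordinates of $\beta^*$ are independent. Each equals $+a$ or $-a$ with probability $\rho/2$ each, and is $0$ otherwise.

Let $B$ be a uniform subset of $[n]$ of size $\epsilon n$, and let $I$ be its complement. Put $\xi=\mathbf 1-\mathbf 1_B/\epsilon$. Then $\xi\perp\mathbf 1$ and $\|\xi\|^2=n(1-\epsilon)/\epsilon$. Let $A=a\|\xi\|$. By (2), $1\le A^2\le16\tau^2n/(\epsilon k)$.

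For a column $x\in\mathbb R^n$, define

$$
P=\frac{\langle x,\mathbf 1\rangle}{\sqrt n},\qquad S=\frac{\langle x,\xi\rangle}{\|\xi\|},\qquad U=\frac{\langle x,\mathbf 1_I\rangle}{\sqrt{|I|}}=\sqrt{1-\epsilon}\,P+\sqrt\epsilon\,S .
$$

All densities below are with respect to $N(0,I_n)$. Let $\varphi_j$ be the orthonormal Hermite polynomials. The equal mixture of $N(a\xi,I_n)$ and $N(-a\xi,I_n)$ has density $\chi(S)$, where

$$\chi=\sum_{j\text{ even}}A^j\varphi_j/\sqrt{j!}\,.$$

Choose an even function $F$ with Gaussian mean zero whose Hermite coefficients of orders $2,4,\dots,2h-2$ equal those of $\rho\chi$. We may take $F$ to be $\mathbf 1_{[-1,1]}$ times an even polynomial of degree at most $2h-2$, because the resulting linear system has a positive definite Gram matrix. For $h=1$ this gives $F=0$. For $h\ge2$, the first term of the minimum in (2) gives

$$\|F\|_\infty\le C_h\rho A^{2h-2}\le1/4.$$

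Let $T_\theta F(u)=\mathbb EF(\theta u+\sqrt{1-\theta^2}\,z)$ with $z\sim N(0,1)$, and set $G=T_{\sqrt{\epsilon/(1-\epsilon)}}F$.

Under $\mathbb P$, the columns are independent given $\beta^*$ and $B$:

- If $\beta_j^*\ne0$, column $j$ has law $N(\beta^*_j\xi,I_n)$.
- If $\beta_j^*=0$, column $j$ has density $1+(G(P)-F(S))/(1-\rho)$, which is nonnegative.

Under $\mathbb Q$, the columns are i.i.d. with density $1+G(P)\in[\frac34,\frac54]$.

**Property 1.** For a standard Gaussian column,

$$
\mathbb E[G(P)\mid x_I]=T_{\sqrt{1-\epsilon}}\,G(U)=T_{\sqrt\epsilon}\,F(U)=\mathbb E[F(S)\mid x_I].
$$

So under $\mathbb P$ the rows in $I$ are exactly i.i.d. $N(\beta^*,I_d)$. An adaptive adversary draws the rows in $B$ from their conditional law. If $h=1$, those rows are independent of the others given $\beta^*$ and $B$, so the adversary is oblivious. With probability $1-o(1)$, the mean $\beta^*$ is $2k$-sparse and has norm $(4+o(1))\tau$.

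**Property 2.** Keep the $2k$ largest entries of $\hat\beta$ and normalize, to obtain a unit vector $u$. Declare $\mathbb P$ if more than half of the rows satisfy $\langle x_i,u\rangle\ge2\tau$.

By (F1), (F2) and (2), with probability $1-o(1)$ a standard Gaussian matrix $Z$ satisfies

$$\|Zu'\|\le\sqrt n+O(\sqrt{k\log d})\le\tau\sqrt{n/20}$$

for all $2k$-sparse unit vectors $u'$. Then at most $n/20$ of its rows have $|\langle z_i,u\rangle|\ge\tau$.

Under $\mathbb P$, the truncated estimate is within $2\tau$ of $\beta^*$, so $\langle u,\beta^*\rangle\ge3\tau$. At least $0.7n$ rows pass.

Under $\mathbb Q$, we can write $X=Z+\mathbf 1f^\top/\sqrt n$, where $\|f\|_\infty=O(\sqrt{\log d})$ with probability $1-o(1)$. Then $|\langle f,u\rangle|/\sqrt n\le\tau$, and at most $n/20$ rows pass.

**Property 3.** Given $B$ alone, the columns under $\mathbb P$ are i.i.d. with density $1+G(P)+\Psi(S)$, where $\Psi=\rho(\chi-1)-F$. The Hermite coefficients $\Psi_j$ vanish unless $j$ is even and $j\ge2h$. The likelihood ratio with respect to $\mathbb Q$ is

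$$
\mathbb E_B\prod_{\text{columns}}\Big(1+\frac{\Psi(S)}{1+G(P)}\Big).
$$

Under $\mathbb Q$, the parts of the columns orthogonal to $\mathbf 1$ are standard Gaussian and independent of the variables $P$. Project the likelihood ratio onto the functions of degree at most $q$ in these parts, with arbitrary dependence on the $P$'s. This space contains every polynomial of degree at most $q$. It suffices to show that the projection has squared norm at most 2.

Let $B'$ be an independent copy of $B$, and put

$$
\varrho=\frac{\langle\xi,\xi'\rangle}{\|\xi\|^2}=\frac{|B\cap B'|-\epsilon^2n}{\epsilon(1-\epsilon)n}.
$$

We have $\mathbb E\,\varphi_i(S)\varphi_j(S')=\varrho^j\mathbf 1_{i=j}$ and $\mathbb E_{\mathbb Q}(1+G(P))^{-2}\le2$. So the squared norm is at most $\mathbb E\,\Theta_q(\varrho)$, where $\Theta_q$ is the truncation to degree $q$ of

$$
\Theta(\varrho)=\Big(1+2\sum_j\Psi_j^2\varrho^j\Big)^d .
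$$

Set $\varrho_0^2=12q\log n/n$. The two sides of (2), together with $k^2\ge d$, imply $\varrho_0\le\epsilon$ and $A^2\varrho_0\le1$. Therefore

$$
d\sum_j\Psi_j^2\varrho_0^j\ \le\ 2d\rho^2\sum_{j\ge2h}\frac{(A^2\varrho_0)^j}{j!}+2d\|F\|_\infty^2\varrho_0^{2h}\ \le\ C_h'\,\frac{k^2}d\Big(\frac{\tau^4nq\log n}{\epsilon^2k^2}\Big)^h .
$$

By the second term of the minimum in (2), this gives $\Theta(\varrho_0)\le1.1$ for small $c_h$.

Since $\varrho_0\le\epsilon$, the hypergeometric Chernoff bound gives

$$\Pr[|\varrho|>\varrho_0]\le2e^{-n\varrho_0^2/12}=2n^{-q}.$$

The coefficients of $\Theta_q$ are nonnegative. Hence $\Theta_q(\varrho)\le\Theta(\varrho_0)$ when $|\varrho|\le\varrho_0$, and $\Theta_q(\varrho)\le\varrho_0^{-q}\Theta(\varrho_0)\le n^{q/2}\Theta(\varrho_0)$ always. The inequality $\varrho_0\le\epsilon\le1/4$ also forces $n\ge192$. We conclude that

$$
\mathbb E\,\Theta_q(\varrho)\le1.1\,(1+2n^{-q/2})\le2 .\qquad∎
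$$
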